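# Exact Quadrature Compounds: Optimal rates for reparameterized gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A quadrature compound replaces the mixing integral of a compound distribution by an $N$-point sum. It is reparameterizable when the weights are constant and the points move smoothly with the parameters. We show that for regular families in $M$ dimensions, including Beta and Dirichlet families, such a sum can be exact for polynomials of degree $cN^{1/M}$, with gradient variance bounded independently of $N$. For analytic integrands the gradient then converges to that of the true compound at the optimal rate $\exp(-cN^{1/M})$. For arbitrary families on an interval, including ordinary mixtures, we determine the best possible gradient error. It is of order $N^{-(s-1)/s}$ for $C^s$ integrands and $(\log N)/N$ for analytic ones.

## 1 Introduction

A family of mixing distributions $\mu_\lambda$ and a conditional $p(x\mid z)$ define the compound distribution
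$$p_\lambda(x)=\int p(x\mid z)\,d\mu_\lambda(z).$$
Dillon and Langmore [7] approximate it by the *quadrature compound* (QC)
$$q_\lambda(x)=\sum_{i=1}^N w_i\,p(x\mid z_i(\lambda)).$$
If the $w_i$ do not depend on $\lambda$, one can differentiate through samples from $q_\lambda$. Their Theorem 4.1 shows that the resulting gradient estimator is unbiased and converges almost surely. Its limit, however, is the gradient for $q_\lambda$, whose distance from the gradient for $p_\lambda$ is not estimated. For values they prove an $O(N^{-2})$ error in one dimension (Proposition 6.1), and convergence without a rate in higher dimensions (Proposition 6.3).

For example, let $\mu_\lambda$ be $\mathrm{Beta}(\alpha,\beta)$. Gauss–Jacobi quadrature converges very quickly, but its weights depend on $(\alpha,\beta)$. As noted in [7, Section 6.5], it therefore gives no reparameterizable QC. Equal weights are expensive: degree $n$ requires order $n^2$ points even for the uniform distribution [2]. We ask how much accuracy must be given up to obtain reparameterizability.

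Exact rules with prescribed weights are well studied for a *single* measure. Optimal sizes are known for spherical designs [3], for equal weights and doubling measures [5, 10, 13], and for prescribed weights on manifolds [8]. These existence proofs are topological and give no differentiable dependence on the measure. Pushing a fixed rule through a transport map does give differentiable points, but the rate then depends on the smoothness of the map [14, 17]. Implicit differentiation [12] and quasi-Monte Carlo [4] improve the sampling of pathwise gradients without giving polynomial exactness. He and Wu [11] obtain such exactness for discrete variables by modifying the backward pass, so their estimator is not the derivative of a sampler. Best approximation by Gaussian mixtures with free weights is treated in [15].

Our contribution has two parts. For regular families we construct reparameterizable schemes with the same order of exactness as Gaussian quadrature, in every dimension, and bound the error of their gradient estimator against the true compound (Theorem 4.1). For arbitrary families we show that reparameterization has a cost, and we find its exact order on an interval (Theorem 5.1). Our constants depend on the dimension and are not optimized. We report no numerical experiments.

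Section 2 sets up the method and Section 3 gives examples. Sections 4 and 5 state the two theorems. Section 6 contains the constructions and the lower bounds.

## 2 The Point Correction “Trick”

The variable $z$ lies in $[0,1]^M$ and $\lambda$ lies in an open subset of a Euclidean space. A dot or $\partial_\lambda$ denotes any one partial derivative. We write $\mu(f)=\int f\,d\mu$.

**Definition 2.1 (Reparameterizable scheme).** A *scheme* is a family $\nu_\lambda=\sum_i w_i\delta_{z_i(\lambda)}$ with constant weights $w_i>0$ summing to one, and $C^1$ points $z_i(\lambda)\in[0,1]^M$. Its *energy* is $\sum_iw_i|\dot z_i|^2$. It has *degree $n$* if $\nu_\lambda(P)=\mu_\lambda(P)$ for every $\lambda$ and every polynomial $P$ of degree at most $n$ in each variable.

We work with angles, $z_j=\sin^2(\theta_j/2)$. A function $f$ on the cube becomes a function $\tilde f$ on $\mathbb T=(\mathbb R/2\pi\mathbb Z)^M$, even in each variable. Polynomials become trigonometric polynomials of the same degree, and moving an angle never takes a point out of the cube.

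**Definition 2.2 (Regular family).** The family $\mu_\lambda$ is *regular* with constant $B$ if its angle vector can be sampled as $\Theta=T(U;\lambda)\in[0,\pi]^M$, where the law of $U$ is independent of $\lambda$ and the following hold.

1. $T(u;\cdot)$ is $C^1$ and $|\dot T|\le B$.
2. For each $r\in(0,1]$, the sample space of $U$ has a partition into at most $Br^{-M}$ measurable cells whose images under every $T(\cdot;\lambda)$ have diameter at most $r$.
3. $\mathrm P[|\Theta-x|\le2r]\le B\,\mathrm P[|\Theta-x|\le r]$ for all $x\in[0,\pi]^M$, $r>0$ and $\lambda$.

Our method starts with one point in each cell, as in [7], and moves the points a short distance until the moments match. Moving nodes to attain exactness is an established idea [3, 16]. What we add is a contraction that selects the displacement smoothly and controls its derivative uniformly in $N$.

We use two norms. One is $\|f\|_{C^s}$ for an integer $s\ge2$. The other is $\|f\|_\Omega=\sup_\Omega|f|$, for $f$ holomorphic on a fixed bounded complex neighborhood $\Omega$ of the cube. Put
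$$E_n(f)=\inf_P\|\tilde f-\tilde P\|_\infty,\qquad E_n'(f)=\inf_P\|\nabla(\tilde f-\tilde P)\|_\infty,$$
where $P$ has degree at most $n$ in each variable. The classical estimates of Jackson and Bernstein (see [6]) give
$$E_n\le Cn^{-s}\|f\|_{C^s},\qquad E_n'\le Cn^{1-s}\|f\|_{C^s},\qquad \inf_P\|f-P\|_{C^1}\le Ce^{-cn}\|f\|_\Omega. \tag{1}$$
Throughout, positive constants $c,C$ may change from line to line and never depend on $n$, $N$ or $f$.

## 3 Beta and Dirichlet Compounds

Regularity requires little smoothness of the mixing density. For $M=1$, the next proposition requires no derivative in $z$.

**Proposition 3.1.** *Let $\mu_\lambda$ have density*
$$\varrho_\lambda(z)=h_\lambda(z)\prod_{j=1}^M z_j^{\alpha_j(\lambda)-1}(1-z_j)^{\beta_j(\lambda)-1}.$$
*Suppose that $h,\alpha_j,\beta_j$ are continuous with values in $[1/b,b]$, and have bounded continuous derivatives in $\lambda$. Suppose also that $h$ has bounded continuous derivatives in $z_1,\dots,z_{M-1}$. Then the family is regular.*

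*Proof.* Take $U$ uniform on $(0,1)^M$ and let $T$ be the Knothe–Rosenblatt map. Thus $z_j$ is the $u_j$-quantile of its conditional distribution given $\xi=(\lambda,z_1,\dots,z_{j-1})$. The conditional density is $h_j(z;\xi)z^{\alpha-1}(1-z)^{\beta-1}$, where $h_j$ is bounded above and below and has bounded continuous $\xi$-derivatives.

For $z\le1/2$ the conditional distribution function is comparable to $z^\alpha$, and its $\xi$-derivatives are $O(z^\alpha(1+|\log z|))$. Since $d\theta/dz=(z(1-z))^{-1/2}$, implicit differentiation gives
$$|\partial_\xi\theta|\le Cz^{1/2}(1+|\log z|)\le C,\qquad |\partial_u\theta|\le Cz^{1/2-\alpha}\le Cu^{1/(2b)-1}.$$
The case $z\ge1/2$ is symmetric. By induction on $j$, $\dot T$ is bounded and $T$ is uniformly Lipschitz in the variables
$$\int_0^{u_j}(t(1-t))^{1/(2b)-1}\,dt.$$
These have bounded range, so a uniform grid in them gives condition 2. Finally, the density of $\Theta$ is comparable to $\prod_j\theta_j^{2\alpha_j-1}(\pi-\theta_j)^{2\beta_j-1}$, which is doubling uniformly in $\lambda$. ∎

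The simplex is the image of the cube under the stick-breaking map $(z_1,(1-z_1)z_2,\dots)$, which has degree at most one in each variable. A Dirichlet density pulls back to a product of Beta densities. The proposition therefore covers Dirichlet densities times positive $C^1$ factors, with all parameters varying in compact ranges.

## 4 Convergence of Reparameterized Gradients

Suppose samples from $p(x\mid z)$ are generated as $H_z(V)$, and let $\varphi$ be a loss. Assume that $z\mapsto\varphi(H_z(V))$ is $L(V)$-Lipschitz with $\mathbb EL^2<\infty$, and that at each $z$ it is integrable and almost surely differentiable. Assume that $f(z)=\mathbb E\,\varphi(H_z(V))$ is $C^1$. The quantity to be estimated is $\partial_\lambda\mu_\lambda(f)$.

Draw independent indices $I_k$ with probabilities $w_i$ and independent copies $V_k$ of $V$, and set
$$S_K=\frac1K\sum_{k=1}^K\varphi\big(H_{z_{I_k}(\lambda)}(V_k)\big).$$

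**Theorem 4.1 (Optimal convergence of the reparameterized gradient estimator).** *Let $\mu_\lambda$ be regular and put $\tau^2=\mathbb E|\dot T(U;\lambda)|^2$. There are $c$ and $N_0$, depending only on $M$ and $B$, with the following property. For each $N\ge N_0$ there is a scheme with at most $N$ points, degree $n=\lfloor cN^{1/M}\rfloor$, and energy at most $\tau^2$. For every $\lambda$ and every $f\in C^1$,*
$$|\nu_\lambda(f)-\mu_\lambda(f)|\le2E_n(f),\qquad |\partial_\lambda\nu_\lambda(f)-\partial_\lambda\mu_\lambda(f)|\le3\tau E_n'(f). \tag{2}$$
*In the sampling setting above,*
$$\mathbb E\big(\partial_\lambda S_K-\partial_\lambda\mu_\lambda(f)\big)^2\le\tau^2\Big(\frac{\mathbb EL^2}{K}+9E_n'(f)^2\Big). \tag{3}$$

*Proof.* Proposition 6.2 below provides a scheme of the stated size and degree whose angles satisfy $\sum_iw_i|\dot\theta_i|^2\le4\tau^2$. The energy bound follows from $|\dot z_i|\le|\dot\theta_i|/2$.

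Exactness holds for every $\lambda$, so neither error in (2) changes when $f$ is replaced by $f-P$. This gives the first inequality. For the second, note that for any $g\in C^1$,
$$|\partial_\lambda\nu_\lambda(g)|\le2\tau\|\nabla\tilde g\|_\infty,\qquad|\partial_\lambda\mu_\lambda(g)|\le\tau\|\nabla\tilde g\|_\infty.$$

By dominated convergence, $\partial_\lambda S_K$ is an average of $K$ independent terms with mean $\partial_\lambda\nu_\lambda(f)$. Each has second moment at most $\mathbb EL^2\sum_iw_i|\dot z_i|^2$. Adding variance and squared bias gives (3). ∎

By (1), the value error is $O(N^{-s/M})$ and the gradient error is $O(N^{-(s-1)/M})$ for $C^s$ integrands. Both are $O(e^{-cN^{1/M}})$ for analytic integrands. One scheme achieves all these rates, uniformly in $\lambda$. In particular, under the hypotheses of [7, Proposition 6.1] for a family as in Proposition 3.1, an analytic conditional gives exponential convergence in place of $N^{-2}$.

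The smoothness is needed for $f$, not for $\varphi$. Consider a Poisson conditional with rate proportional to $z$, or a Gaussian with fixed covariance and mean polynomial in $z$. For any $|\varphi|\le1$, the function $f(z)=\int\varphi(x)\,p(dx\mid z)$ is entire and satisfies $|f(z)|\le C\exp(C|z|^\gamma)$ for a fixed $\gamma$. Shifting the contour by $\gamma^{-1}\log|k|_\infty$ in the integral for the $k$th Fourier coefficient of $\tilde f$ gives $E_n,E_n'\le Ce^{-cn\log n}$. Hence (2) yields
$$\mathrm{TV}(p_\lambda,q_\lambda)\le C\exp(-cN^{1/M}\log N).$$
For $M=1$ and Gaussian location mixtures, this is the minimax order found in [15] with unrestricted weights.

The following shows in what sense the rates in (2) are optimal. The proof is in Section 6.5.

**Proposition 4.2.** *Take a family from Proposition 3.1 and a parameter with $\dot\varrho_\lambda\not\equiv0$. Consider any $N$-point rule with $C^1$ points and $C^1$ weights, which may be signed and may depend on $\lambda$. Its worst-case value and gradient errors at $\lambda$ are both at least $cN^{-s/M}$ on the unit ball of $C^s$, and at least $e^{-CN^{1/M}}$ on the unit ball of $\|\cdot\|_\Omega$. If $M=1$ and the weights are constant, the gradient error on the $C^s$ ball is at least $cN^{1-s}$.*

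Thus all the rates are sharp, except possibly the $C^s$ gradient rate for $M\ge2$, where a gap of one derivative remains.

## 5 Diffeomixtures and the Mixture Limit

The diffeomixture of [7] uses $Z=\mathrm{Softmax}(\sigma\pi+\sigma U)$, with location parameter $\pi$, and approaches an ordinary mixture as $\sigma\to\infty$. Theorem 4.1 does not cover it. In the limit, mass must pass between components through a region that carries none. The quantile points of a two-point distribution simply jump, so their pathwise derivative is zero almost everywhere.

Define $\rho_N=N^{-(s-1)/s}$ for the norm $\|\cdot\|_{C^s}$, and $\rho_N=(\log N)/N$ for the norm $\|\cdot\|_\Omega$. The *gradient error* of a scheme is
$$\sup_\lambda\ \sup_{\|f\|\le1}|\partial_\lambda\nu_\lambda(f)-\partial_\lambda\mu_\lambda(f)|.$$

**Theorem 5.1 (The cost of reparameterization).** *Fix one of the two norms, and let $N$ be large.*

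1. *Let $M=1$. Suppose that for each $z$, the function $\lambda\mapsto\mu_\lambda([0,z])$ is $C^1$ with derivatives bounded by one. Then some scheme with at most $N$ points has gradient error at most $C\rho_N$ and energy at most $C/\rho_N$.*
2. *Let $\mu_\lambda=(1-\lambda)\delta_0+\lambda\delta_1$ for $0<\lambda<1$. Every scheme with at most $N$ points, whatever its weights, has gradient error $\varepsilon\ge c\rho_N$. If $\varepsilon\le c$, its energy is at least $c/\varepsilon$ at every $\lambda$.*
3. *Let $M$ be arbitrary. Suppose $\mu_\lambda(f)$ is $C^1$ in $\lambda$, with $|\partial_\lambda\mu_\lambda(f)|\le\|f\|_{C^1}$, for all $f\in C^1$. Then some scheme with at most $N$ points has gradient error at most $C(\log N)^{3M+1}/N$ for the norm $\|\cdot\|_\Omega$.*

*In parts 1 and 3 the value error obeys the same bound, and the constants do not depend on the family.*

For Normal $U$, parts 1 and 3 apply to the parameter $\pi$ uniformly in $\sigma$, because $\pi$ only translates the law of $U$. The lower bound extends to every $M$ by using functions of the first coordinate, so part 3 is optimal up to logarithms. The lower bound concerns QCs. It does not restrict methods that transport the variable $x$ directly, such as [14].

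## 6 Construction and Comparison of Schemes

### 6.1 The correction step

Let $\mathcal T_n$ be the trigonometric polynomials of degree at most $n$ in each variable, and write $|x|$ for the distance to zero on $\mathbb T$. Fix $\kappa>M$ and put $G(x)=n^M(1+n|x|)^{-\kappa}$. Then
$$\int G\le C,\qquad G*G\le CG,\qquad G(x+y)\le2^\kappa G(x)\quad\text{for }|y|\le1/n.$$
Let $\Gamma(x)=(2\pi)^{-M}\sum_k\chi(k/n)e^{ik\cdot x}$, where $\chi$ is smooth, compactly supported, even in each variable, and equal to one on $[-1,1]^M$. Convolution with $\Gamma$ preserves integrals against $\mathcal T_n$. Poisson summation gives $|\nabla^l\Gamma|\le Cn^lG$ for $l\le2$.

For a finite positive measure $\nu=\sum_iw_i\delta_{y_i}$ on $\mathbb T$, put $D=G*\nu$. For sequences $b=(b_i)$ and fields $g$, define
$$\|b\|_w^2=\sum_iw_i|b_i|^2,\qquad\|g\|_D^2=\int\frac{|g|^2}D,\qquad\|g\|_*=\sup\frac{|g|}D,\qquad\mathcal Gb=\sum_iw_i|b_i|\,G(\cdot-y_i).$$
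Cauchy–Schwarz gives
$$(\mathcal Gb)^2\le D\sum_iw_i|b_i|^2G(\cdot-y_i),\qquad (G*|g|)^2\le(G*D)\,\big(G*(|g|^2/D)\big).$$
Since $G*D\le CD$, it follows that
$$\|\mathcal Gb\|_*\le\max_i|b_i|,\qquad\|\mathcal Gb\|_D\le C\|b\|_w,\qquad\big\|G*|g|\big\|\le C\|g\|\ \text{ in both norms}. \tag{4}$$

**Proposition 6.1.** *There is $\delta=\delta(M,\kappa)\in(0,1)$ such that for every $A$ there are $\eta_0$ and $C$, depending only on $M,\kappa,A$, with the following property. Let the weights $w_i$ be constant, the points $y_i(\lambda)$ be $C^1$, and $\lambda\mapsto J_\lambda$ be $C^1$ into $C(\mathbb T;\mathbb R^M)$. Suppose that for some $0<\eta\le\eta_0$ and all $x,\lambda$,*
$$D(x)\le An^M\,\nu\{y:|y-x|\le\delta/(2n)\},\qquad |J(x)|\le\eta D(x)/n. \tag{5}$$
*Then there are $C^1$ displacements $v_i(\lambda)$ such that*
$$\sum_iw_i\,[P(y_i+v_i)-P(y_i)]=\int\nabla P\cdot J\quad\text{for all }P\in\mathcal T_n, \tag{6}$$
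$$\|\dot v\|_w\le C\big(\|\dot J\|_D+\eta\|\dot y\|_w\big). \tag{7}$$
*If the data are invariant under coordinate reflections, so are the displacements.*

The linear part of the proof is a weighted form of the iteration used in irregular sampling [9].

*Proof.* Let $\psi$ be a smooth probability density obtained by scaling a fixed bump, even in each variable. Take it to be supported in $|x|\le\delta/n$ and bounded below by $cn^M$ on $|x|\le\delta/(2n)$. Put $W=\psi*\nu$, which is positive by (5). For a continuous vector field $g$, define
$$v_i(g)=\int\frac{g(x)\psi(x-y_i)}{W(x)}\,dx,$$
$$\Phi(g)=J+\Gamma*g-\sum_iw_i\,v_i(g)\int_0^1\Gamma\big(\cdot-y_i-t\,v_i(g)\big)\,dt. \tag{8}$$
Suppose $g=\Phi(g)$, and integrate this equation against $\nabla P$. The terms $g$ and $\Gamma*g$ cancel, and what remains is (6).

*Contraction.* Since $\sum_iw_i\psi(\cdot-y_i)/W=1$, we can write $\Phi(g)=J+\mathcal Lg-R(v(g))$, where
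$$\mathcal Lg(x)=\sum_iw_i\int[\Gamma(x-x')-\Gamma(x-y_i)]\,\frac{g(x')\psi(x'-y_i)}{W(x')}\,dx',$$
$$R(v)(x)=\sum_iw_iv_i\int_0^1[\Gamma(x-y_i-tv_i)-\Gamma(x-y_i)]\,dt.$$
The gradient bound on $\Gamma$ gives $|\mathcal Lg|\le C\delta\,G*|g|$, with $C$ depending only on $M$ and $\kappa$. By (4), we may fix $\delta$ so that $\mathcal L$ has norm at most $1/4$ for both $\|\cdot\|_*$ and $\|\cdot\|_D$.

From now on constants may depend on $\delta$ and $A$. By (5), $D\le CW$. Using Jensen's inequality for the second bound, we obtain
$$\max_i|v_i(g)|\le C\|g\|_*,\qquad\|v(g)\|_w^2\le\int\frac{|g|^2}W\le C\|g\|_D^2. \tag{9}$$
On the ball $\|g\|_*\le3\eta/n$, therefore, $|v_i|\le C\eta/n\le1/n$. There the derivative of $R$ in a direction $b$ is bounded pointwise by $C\eta\,\mathcal Gb$. For small $\eta_0$, (4) and (9) show that $\partial_g\Phi$ has norm at most $1/2$ on this ball, in both norms.

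Since $\Phi(0)=J$, the map $\Phi$ is a contraction of the ball into itself. Its unique fixed point satisfies $\|g\|_*\le2\eta/n$, so it is interior. Also, $\Phi$ is jointly $C^1$ in $(g,\lambda)$, and $D$ depends continuously on $\lambda$. The implicit function theorem and uniqueness show that the fixed point is $C^1$ in $\lambda$. Uniqueness also gives the reflection symmetry.

*The derivative.* Let $v_i'$ be the $\lambda$-derivative of $v_i(g)$ with $g$ held fixed. We have
$$|g|/W\le C\eta/n,\qquad\int|\nabla\psi|\le Cn,\qquad|\dot W|\le Cn\,\mathcal G\dot y.$$
Hence
$$|v_i'|\le C\eta\Big(|\dot y_i|+\int\frac{\mathcal G\dot y(x)\,\psi(x-y_i)}{W(x)}\,dx\Big).$$
By (4) and (9), $\|v'\|_w\le C\eta\|\dot y\|_w$.

The $\lambda$-derivative of (8) at fixed $g$ is bounded pointwise by $|\dot J|+C\mathcal Gv'+C\eta\,\mathcal G\dot y$. Differentiating $g=\Phi(g)$ thus gives
$$\|\dot g\|_D\le\tfrac12\|\dot g\|_D+\|\dot J\|_D+C\eta\|\dot y\|_w.$$
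Since $\dot v=v(\dot g)+v'$, (7) follows from (9). ∎

### 6.2 The corrected cubature scheme

**Proposition 6.2.** *For a regular family, every sufficiently small $\epsilon>0$ and every $n\ge1$, there is a scheme of degree $n$ with at most $B(n/\epsilon)^M$ points and $\|\dot\theta\|_w\le(1+C\epsilon)\tau$. The bound on $\epsilon$ and the constant $C$ depend only on $M$ and $B$.*

*Proof.* Take the partition of Definition 2.2 with $r=\epsilon/n$, and discard null cells. Multiply the coordinates of $\Theta$ by independent uniform signs, so that each cell splits into $2^M$ reflected cells. The law $\bar\mu$ of the signed vector on $\mathbb T$ is doubling with constant $2^MB$.

Let $w_i$ be the cell probabilities and $y_i$ the conditional means of $\Theta$ on the cells. Let $Y$ be the mean of the sampled cell, and $\nu$ its law. Then $|\Theta-Y|\le\epsilon/n$ and $\|\dot y\|_w\le\tau$.

Choose $\kappa>M$ with $2^\kappa\ge2^{M+1}B$, and assume $\epsilon\le\delta/4$. Write $\mathbb B(r)$ for the ball of radius $r$ about $x$. By doubling,
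$$D(x)\le Cn^M\sum_{k\ge0}2^{-k\kappa}\bar\mu\big(\mathbb B(2^k/n)\big)\le Cn^M\bar\mu\big(\mathbb B(\delta/4n)\big)\le Cn^M\nu\big(\mathbb B(\delta/2n)\big).$$
This is the first condition in (5), with $A$ independent of $\epsilon$.

Define
$$J(x)=\mathbb E\Big[(\Theta-Y)\int_0^1\big\{\Gamma(x-Y-t(\Theta-Y))-\Gamma(x-Y)\big\}\,dt\Big].$$
This is a trigonometric polynomial with coefficients that are $C^1$ in $\lambda$. The subtracted term has mean zero, because $Y$ is a conditional mean. Consequently $\int\nabla P\cdot J=\bar\mu(P)-\nu(P)$ for $P\in\mathcal T_n$.

Let $b_i$ be the conditional mean of $|\dot T|$ on cell $i$, so that $|\dot y_i|\le b_i$ and $\|b\|_w\le\tau$. The bounds on $\Gamma$ give
$$|J|\le C\epsilon^2D/n,\qquad|\dot J|\le C\epsilon\,\mathcal Gb.$$
Apply Proposition 6.1 with $\eta=C\epsilon^2$. The angles $\theta_i=y_i+v_i$ are exact for $\bar\mu$, and $\|\dot v\|_w\le C\epsilon\tau$ by (4) and (7). By symmetry, the $2^M$ reflections of a cell give the same point of the cube, and we merge them. ∎

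### 6.3 The corrected quantile scheme

For arbitrary families we reserve a small total weight $a\le1/4$ for points that absorb the error. Let $u$ be the uniform distribution of angles. The *background* is a uniform grid on $\mathbb T$, with spacing a sufficiently small constant times $1/n$, and with equal weights summing to $a$. It has $O(n^M)$ points and integrates $\mathcal T_n$ as $au$ does. With $\kappa=M+1$, it satisfies $ca\le D\le Ca$ and the first condition in (5), with $A$ depending only on $M$.

*Proof of Theorem 5.1, part 1.* Suppose $n\le caN$, with $c$ small. In angles, let $F$ be the distribution function of $\zeta=(1-2a)\mu_\lambda+au$ on $[0,\pi]$. Then $|\dot F|\le1$, and $F(\theta)-a\theta/\pi$ is nondecreasing.

Divide $\zeta$ into $\lfloor N/2\rfloor$ consecutive quantile cells of equal mass $w$. Let $x_k$ be the mean of cell $k$ and $\ell_k$ its length, so that $\ell_k\le\pi w/a\le1/n$ and $\sum_k\ell_k\le\pi$. We have
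$$wx_k=\int_0^\pi\min\{w,(kw-F(\theta))_+\}\,d\theta.$$
Level sets of $F$ have measure zero. Dominated convergence therefore shows that $x_k$ is $C^1$, with $w|\dot x_k|\le\ell_k$. Hence
$$\sum_kw|\dot x_k|\le\pi,\qquad\sum_kw|\dot x_k|^2\le\pi^2/a.$$

Let $F_N$ be the distribution function of $\zeta_N=\sum_kw\delta_{x_k}$, so $|F_N-F|\le w$ almost everywhere. Let $e$ be the odd extension of $(F_N-F)/2$ to the circle, and put $J=\Gamma*e$. Integration by parts gives $\int P'J=\zeta(P)-\zeta_N(P)$ for even $P\in\mathcal T_n$. Moreover $|J|\le Cw$, and
$$|\dot J|\le C+C\sum_k\ell_k\big(G(\cdot-x_k)+G(\cdot+x_k)\big)\le C.$$
The last step compares the sum with $\int G$, using $\ell_k\le1/n$.

Since $w\le C/N$ and $n\le caN$, Proposition 6.1 applies to the background. Its displacements satisfy $\|\dot v\|_w^2\le C/a$. Its total weight is $a$, so Cauchy–Schwarz gives $\sum_iw_i|\dot v_i|\le C$.

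Together, $\zeta_N$ and the corrected background have at most $N$ points and energy at most $C/a$. They form a scheme of degree $n$ for $(1-2a)\mu_\lambda+2au$. Also $|\partial_\lambda\mu_\lambda(g)|\le\pi\|\tilde g'\|_\infty$ for $g\in C^1$. Subtracting a polynomial as in Theorem 4.1, we obtain
$$|\partial_\lambda\nu_\lambda(f)-\partial_\lambda\mu_\lambda(f)|\le CE_n'(f)+Ca\|f\|_{C^1}.$$
The value error is at most $2E_n(f)+4a\|f\|_\infty$. Take $a=n/(cN)$, with $n=\lceil N^{1/s}\rceil$ for $C^s$ and $n=\lceil C\log N\rceil$ in the analytic case, and apply (1). ∎

### 6.4 Arbitrary families in higher dimensions

*Proof of Theorem 5.1, part 3.* Let $n\le N$ and $d=(n+1)^M$. Let $m(\lambda)\in\mathbb R^d$ list the moments $\mu_\lambda(\prod_j\cos k_j\theta_j)$ for $0\le k_j\le n$. Below, exponents in bounds of the form $N^C$ depend only on $M$. Markov's inequality gives $|\dot m|\le N^C$.

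Take $d+1$ grids of cubes of side $1/N$ in $\mathbb R^d$, shifted along the diagonal by multiples of $1/((d+1)N)$. Each coordinate of a point lies within distance less than $1/(2(d+1)N)$ of a wall of at most one grid. So every point is at least that far from all walls of some grid. It follows that there is a smooth partition of unity $\phi_Q$, subordinate to these cubes, with at most $d+1$ nonzero terms at each point and gradients at most $N^C$.

Finitely many cubes meet the range of $m$. For each, Carathéodory's theorem gives a distribution $\zeta_Q$ with at most $d+1$ atoms and moment vector in $Q$. Write
$$\sum_Q\phi_Q(m(\lambda))\,\zeta_Q=\sum_\alpha p_\alpha(\lambda)\,\delta_{x_\alpha},$$
with the angles $x_\alpha$ listed in a fixed order. At most $(d+1)^2$ of the $p_\alpha$ are nonzero at any $\lambda$, and the moments of this measure are within $1/N$ of $m(\lambda)$.

Let $\chi_k$ be the hat functions of a uniform grid of $\lfloor N/2\rfloor$ points in $[0,1]$. Put $t_\alpha=p_1+\dots+p_\alpha$ and
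$$\omega_k=\int_0^1\chi_k,\qquad\xi_k(\lambda)=\frac1{\omega_k}\sum_\alpha x_\alpha\int_{t_{\alpha-1}}^{t_\alpha}\chi_k.$$
The points $\xi_k$ are $C^1$. Their derivatives are at most $N^C$, since terms with $p_\alpha=0$ also have $\dot p_\alpha=0$ and contribute nothing. All but $O(d^2)$ of the hats are supported in a single interval $[t_{\alpha-1},t_\alpha]$, and for these $\xi_k=x_\alpha$. Hence the moments of $\nu'=\sum_k\omega_k\delta_{\xi_k}$ differ from $m(\lambda)$ by $O(d^2/N)$.

Reflect both measures onto $\mathbb T$. Solving the Poisson equation in Fourier series gives a gradient field $J$ of degree $n$ with
$$\int\nabla P\cdot J=(1-a)(\mu_\lambda-\nu')(P)\quad(P\in\mathcal T_n),\qquad|J|\le Cd^3/N,\qquad|\dot J|\le N^C.$$
Choose $a=C'nd^3/N$ with $C'$ large. Whenever $a\le1/4$, Proposition 6.1 applies to the background.

The corrected background together with $(1-a)\nu'$ has degree $n$ for $(1-a)\mu_\lambda+au$, and energy at most $N^C$. By (1), its value and gradient errors are at most $C(a+N^Ce^{-cn})$. Take $n$ to be a sufficiently large multiple of $\log N$. ∎

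### 6.5 Lower bounds for regular families

The argument is the classical one with functions vanishing at the points [1].

*Proof of Proposition 4.2.* Since $\int\dot\varrho_\lambda=0$, there is a ball of some radius $r$ and center $z_0$, inside the cube, on which $\varrho_\lambda,\dot\varrho_\lambda\ge c$. If $f$ and $\nabla f$ vanish at all the points, the rule returns zero for both the value and the gradient.

For $C^s$, place $2N$ disjoint cubes of side $cN^{-1/M}$ in the ball. At least $N$ contain no point. Let $f$ be a sum of nonnegative bumps of height $cN^{-s/M}$ in those cubes. Then $\|f\|_{C^s}\le1$, and both true quantities are at least $cN^{-s/M}$.

For the analytic norm, put $k=\lfloor N^{1/M}\rfloor$. Some nonzero polynomial $P$, of degree at most $k$ in each variable, vanishes at all the points. Normalize it so that $P^2$ has integral one on the concentric ball of radius $r/2$. Standard polynomial growth bounds give $|P|^2\le e^{C_1k}$ on $\Omega$. For $f=P^2(1-|z-z_0|^2/M)^{lk}$ we have
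$$\int f\dot\varrho_\lambda\ge c\Big(1-\frac{r^2}{4M}\Big)^{lk}-Ce^{C_1k}\Big(1-\frac{r^2}M\Big)^{lk}\ge e^{-Ck}$$
when $l$ is a large fixed integer. Likewise $\int f\varrho_\lambda\ge e^{-Ck}$, while $\|f\|_\Omega\le e^{Ck}$.

Finally, let $M=1$ and let the weights be constant. The function $\int_0^z\dot\varrho_\lambda$ is bounded away from zero on some interval. Take $f'$ to be a sum of $N$ nonnegative bumps in that interval, of width $c/N$ and height $cN^{1-s}$, avoiding the points. The rule returns $\sum_iw_if'(z_i)\dot z_i=0$. Integration by parts shows that the true gradient has magnitude at least $cN^{1-s}$. ∎

### 6.6 Lower bounds for mixtures

*Proof of Theorem 5.1, part 2.* Let $\varepsilon>0$ be an upper bound on the gradient error. We may assume it is small. The true gradient is $f(1)-f(0)$.

Testing with $f=z$ gives $\nu_\varepsilon(z)\le C\varepsilon$ and $\nu_{1-\varepsilon}(1-z)\le C\varepsilon$. Testing with $z(1-z)$ then gives
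$$\nu_\lambda\big(z(1-z)\big)\le C\varepsilon\quad\text{for all }\lambda. \tag{10}$$
Testing with $f'=6z(1-z)$ gives $6\sum_iw_iz_i(1-z_i)\dot z_i\ge1-C\varepsilon$. Cauchy–Schwarz and (10) now prove the energy bound.

Points of weight less than $1/(2N)$ carry at most half the mass. Let $\mathcal H$ consist of the remaining points that lie below $1/4$ at $\lambda=\varepsilon$ and above $3/4$ at $\lambda=1-\varepsilon$. Their total weight is at least $1/4$.

Each $i\in\mathcal H$ has a *window* $\Lambda_{i,I_0}$ for $I_0=[1/3,2/3]$. This means a closed parameter interval during which $z_i$ travels from the left end of $I_0$ to the right end without leaving it. A window for an interval contains a window for each of its subintervals.

*The $C^s$ case.* Fix a depth $\ell\ge0$. For $j=1,\dots,\ell$, form the intervals of level $j$ by halving those of level $j-1$ and shrinking each half about its center by the factor $1-\delta_j$, where $\delta_j=(\ell-j+2)^{-2}$. Since $\prod_j(1-\delta_j)\ge1/2$, intervals of level $j$ have length comparable to $2^{-j}$. Choose nested windows $\Lambda_{i,I}$ for all these intervals.

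For $I$ of level $j\ge1$, choose a smooth $0\le\chi_I\le1$ that equals one on $I$, is supported inside the half from which $I$ came, and satisfies $\|\chi_I\|_{C^s}\le C(2^j/\delta_j)^s$. Choose $\chi_{I_0}$ similarly, supported in $[1/4,3/4]$. Put $m_I(\lambda)=\nu_\lambda(\chi_I)$.

If $I',I''$ are the children of $I$, then $m_{I'}+m_{I''}\le\nu_\lambda(I)\le m_I$. The supports at each level are disjoint, so testing with $\sum\pm\chi_I$ gives
$$\sum_{I\text{ of level }j}|\dot m_I|\le C\varepsilon(2^j/\delta_j)^s. \tag{11}$$

For $I$ of level $j$, define $r_{i,I}=2^j\max_{\Lambda_{i,I}}m_I$. Comparing both children's masses with their values at one parameter in the parent's window gives
$$\tfrac12(r_{i,I'}+r_{i,I''})\le r_{i,I}+2^j\int_{\Lambda_{i,I}}\big(|\dot m_{I'}|+|\dot m_{I''}|\big)\,d\lambda. \tag{12}$$
Set $\gamma=2^\ell/(2N)$ and
$$R_j=\sum_{i\in\mathcal H}w_i\,2^{-j}\sum_{I\text{ of level }j}\min(r_{i,I},\gamma).$$
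By (10), $R_0\le C_1\varepsilon$. At level $\ell$, point $i$ itself contributes at least $1/(2N)$ to $m_I$ during its window. Thus $r_{i,I}\ge\gamma$ at that level, and $R_\ell\ge\gamma/4$.

A pair $(i,I)$ with $r_{i,I}\ge\gamma$ cannot increase $R_j$ at the next step. For the other pairs we use (12). For fixed $I$ of level $j$ and fixed $\lambda$,
$$\sum_{i\in\mathcal H}w_i\,\mathbf 1\{\lambda\in\Lambda_{i,I},\ r_{i,I}<\gamma\}\le\gamma2^{-j}.$$
Indeed, every point counted lies in $I$, and if any is counted then $\nu_\lambda(I)\le m_I(\lambda)<\gamma2^{-j}$. Combining this with (11) and (12), and using $s\ge2$, we obtain
$$\frac\gamma4\le C_1\varepsilon+C\gamma\varepsilon\sum_{j=1}^\ell2^{j(s-1)}\delta_j^{-s}\le C_1\varepsilon+C\gamma\varepsilon\,2^{\ell(s-1)}.$$
Take the least $\ell\ge0$ with $\gamma\ge8C_1\varepsilon$. Then $\varepsilon2^{\ell(s-1)}\ge c$ and $2^\ell\le\max(1,32C_1\varepsilon N)$. Hence $\varepsilon\ge cN^{-(s-1)/s}$.

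*The analytic case.* By (10),
$$\sum_{i\in\mathcal H}w_i|\Lambda_{i,I_0}|\le\int_0^1\nu_\lambda(I_0)\,d\lambda\le C\varepsilon.$$
So some $i\in\mathcal H$ has a window of length at most $C\varepsilon$. Fix $\lambda_0$ in that window.

Let $T_k$ be the Chebyshev polynomial of degree $k$. For $x\in I_0$, put
$$f_x(z)=n\,z(1-z)\left(\frac{T_{2n+1}(z-x)}{(2n+1)(z-x)}\right)^2.$$
This polynomial is nonnegative on $[0,1]$ and vanishes at both ends. It satisfies
$$f_x(x)\ge2n/9,\qquad\int_{I_0}f_x(z)\,dx\le2z(1-z),\qquad\|f_x\|_\Omega\le e^{Cn}.$$
By (10), there is an $x\in I_0$ with $\nu_{\lambda_0}(f_x)\le C_2\varepsilon$. When point $i$ passes through this $x$, we have $\nu_\lambda(f_x)\ge n/(9N)$.

Choose $n=\lceil9(C_2+1)\varepsilon N\rceil$. Then $\nu_\lambda(f_x)$ changes by at least $\varepsilon$ within the window. The gradient bound limits this change to $C\varepsilon^2e^{Cn}$. Therefore $\varepsilon N\ge c\log(1/\varepsilon)$ for small $\varepsilon$, which implies $\varepsilon\ge c(\log N)/N$. ∎

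### 6.7 Comparison of the rates

The table lists the bounds proved above for the gradient error of a reparameterizable scheme. The lower bounds hold for the families specified in Proposition 4.2 and Theorem 5.1.

| Family | Integrand | Upper bound | Lower bound |
|---|---|---|---|
| Regular, any $M$ | analytic | $e^{-cN^{1/M}}$ | $e^{-CN^{1/M}}$ |
| Regular, $M=1$ | $C^s$ | $N^{1-s}$ | $N^{1-s}$ |
| Regular, $M\ge2$ | $C^s$ | $N^{-(s-1)/M}$ | $N^{-s/M}$ |
| Arbitrary, $M=1$ | $C^s$ | $N^{-(s-1)/s}$ | $N^{-(s-1)/s}$ |
| Arbitrary, $M=1$ | analytic | $(\log N)/N$ | $(\log N)/N$ |
| Arbitrary, any $M$ | analytic | $(\log N)^{3M+1}/N$ | $(\log N)/N$ |
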